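# Asynchronous Federated Learning with the Fewest Rounds and with the Exact Speedup from Overlapping Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous federated learning algorithm of van Dijk et al. (2020), clients run SGD on their own data and a server adds up their updates. With $K$ gradient computations, about $\sqrt K$ communication rounds preserve the optimal convergence rate. We determine what this recursion can achieve when working times, step sizes and delays are all designed freely.

Consider a fixed number $n$ of heterogeneous clients, time for $D$ consecutive gradient computations, $T$ rounds, and strongly convex problems with Lipschitz Hessians. The best worst-case speedup over one machine tends to $0$ for $T\ll D^{1/4}$, to exactly $1$ for $D^{1/4}\ll T\ll D^{1/2}$, and to $n$ for $T\gg D^{1/2}$. The optimal rate therefore needs only $D^{1/4}$ rounds, while a speedup of even one percent needs order $D^{1/2}$. We find the order of the correction terms, which shows that the clients first beat one machine at $T\asymp D^{2/7}$, and we give the thresholds for every Hölder exponent of the Hessian. For each exponent, a single problem proves the lower bounds for all schedules.

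## 1 Introduction

In Federated Learning (FL), clients train a common model without pooling their data. Communication is expensive, so each client takes many SGD steps between messages. When the data are heterogeneous, these steps pull the local models in different directions and bias the result.

Van Dijk et al. [1, 2] treat FL as an instance of the Hogwild! recursion [3]. A client applies its own updates at once and learns the updates of others late. The server sums all updates. The authors lengthen the delays on purpose, by letting the number of samples per round grow almost linearly. For strongly convex problems they obtain mean squared error $O(1/K)$ from $K$ gradient computations and, up to a logarithmic factor, $\sqrt K$ rounds.

Once asynchrony is a design choice, the length of a round is only one of the things to choose. Clients could also be staggered, take turns, overlap for part of the time, or use different step sizes.

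**Challenge.** For a given running time and number of rounds, which design is best, and how much does it gain over a single machine?

The answer depends on the *concurrent* pairs of updates, those in which neither update was computed with knowledge of the other. A speedup requires such pairs. We exhibit a quadratic problem on which they all push the model in the same direction, so that no schedule can make their effects cancel. Our contributions are the following.

**Exact speedup:** We determine the limiting speedup on either side of each threshold, including the constant. It is $0$, $1$ or $n$ (Theorem 1). We also find the order of the corrections to the value $1$ (Theorem 2).

**Reduced number of rounds:** If the Hessians are $\alpha$-Hölder, then $K^{1/(2+2\alpha)}$ rounds suffice for error $O(1/K)$ (Theorem 3). The clients run plain SGD with quadratically increasing sample sizes.

**Lower bound for every schedule:** These round counts are optimal (Theorem 4). Under the assumptions of [1], no schedule improves on $\sqrt K$. Even for quadratics, none improves on $K^{1/4}$.

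Related work is discussed in Appendix A. The proofs are in Appendices B–D.

## 2 Asynchronous distributed SGD with arbitrary schedules

There are $n\ge2$ clients. Client $c$ draws samples from a distribution $\mathcal D_c$, and the goal is to minimize
$$F(w)=\frac1n\sum_{c=1}^nF_c(w),\qquad F_c(w)=\mathbb E_{\xi\sim\mathcal D_c}[f(w;\xi)].$$

Fix $\alpha\in[0,1]$ and positive numbers $\mu,L,\sigma,\zeta,R,H$ with $L\ge3n\mu$. This last condition is needed only for the lower bound. Let $\mathcal P_\alpha$ be the class of problems, in any dimension and with starting point $w_0$, that satisfy the following.

- **(A1)** Every $f(\cdot;\xi)$ is convex and $L$-smooth. The function $F$ is $\mu$-strongly convex, and its minimizer $w_*$ satisfies $\|w_0-w_*\|\le R$.
- **(A2)** For every $c$, $\|\nabla F_c(w_*)\|\le\zeta$ and $\mathbb E_{\xi\sim\mathcal D_c}\|\nabla f(w_*;\xi)-\nabla F_c(w_*)\|^2\le\sigma^2$.
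- **(A3)** If $\alpha>0$, then every $F_c$ is twice differentiable and $\|\nabla^2F_c(w)-\nabla^2F_c(w')\|\le H\|w-w'\|^\alpha$.

The class $\mathcal P_0$ corresponds to the assumptions of [1]. Throughout, $C\ge1$ denotes a constant that depends only on $n$ and the fixed parameters and may change from line to line. The constants in $O(\cdot)$ and $\asymp$ have the same dependence.

### 2.1 Schedules

Time consists of $D$ slots, and a gradient computation takes one slot.

**Definition 1.** A *$(D,T)$-schedule* divides the slots into $T$ consecutive, possibly empty, *rounds* and specifies a set of *steps*. Step $j$ has an owner $c(j)$, a slot, a step size $\eta_j\in(0,1/L]$ and a set $\mathcal U_j$ of steps that it sees. We require:

1. Each client owns at most one step per slot.
2. $\mathcal U_j$ consists of all earlier steps of $c(j)$, together with some steps of other clients from earlier rounds.
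3. All steps of one client in one round see the same steps of other clients.

With independent samples $\xi_j\sim\mathcal D_{c(j)}$, the schedule computes
$$\hat w_j=w_0-\sum_{k\in\mathcal U_j}\eta_k\nabla f(\hat w_k;\xi_k),\qquad w_{\rm out}=w_0-\sum_j\eta_j\nabla f(\hat w_j;\xi_j).\tag{1}$$

Clients may be idle, and messages may arrive late or out of order. A run of the non-private algorithm of [1] with $T$ broadcasts has this form with at most $nT+1$ rounds. This presumes that its timing is independent of the samples and that each broadcast includes the finished rounds of the client receiving it.

We define the optimal *speedup* $S=S_\alpha(D,T)$ by
$$\inf_{(D,T)\text{-schedules}}\ \sup_{\mathcal P_\alpha}\ \mathbb E\|w_{\rm out}-w_*\|^2=\frac1S\cdot\frac{\sigma^2}{\mu^2D}.$$
The unit $\sigma^2/(\mu^2D)$ is asymptotically the optimal error of one machine with access to all the data. That is, it is the optimum over schedules with one step per slot and unlimited communication (see Appendix D).

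### 2.2 Speedup and number of rounds

**Theorem 1.** *Let $D\to\infty$ and $T=T(D)$. Then*
$$S_\alpha(D,T)\to\begin{cases}0&\text{if }T/D^{1/(2+2\alpha)}\to0,\\ 1&\text{if }T/D^{1/(2+2\alpha)}\to\infty\text{ and }T/\sqrt D\to0,\\ n&\text{if }T/\sqrt D\to\infty.\end{cases}$$

The middle range is nonempty for every $\alpha>0$. Within it, more communication does not improve even the leading constant. To describe what it does improve, put
$$x=\Big(\frac{T^2}{D}\Big)^{1/3},\qquad y=\frac{D}{T^{2+2\alpha}}.\tag{2}$$

**Theorem 2.** *For all $1\le T\le\sqrt D$,*
$$1+\frac yC-Cx\ \le\ \frac1{S_\alpha(D,T)}\ \le\ 1+Cy-\frac xC.$$
*Consequently, for $\alpha>0$ and large $D$, the least $T$ with $S_\alpha(D,T)>1$ has order $D^{2/(4+3\alpha)}$.*

The term $y$ is the loss from switching rarely between clients. The term $x$ is the largest net gain available from overlap.

## 3 Quadratically increasing sample sizes

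Our schedule has $N$ cycles and a parameter $\theta\in[0,1]$, which is roughly the fraction of time in which clients overlap.

> **Algorithm 1: Two sweeps and an overlap**
>
> **Setup.** Let $\gamma=(D-2nN)/\sum_{i=1}^Ni^2$ and $t_0=(14nL/\mu)^3(\gamma+1)$. For $i=1,\dots,N$ put
> $$m_i=\Big\lfloor\frac{(1-\theta)\gamma i^2}{2n}\Big\rfloor+1,\qquad q_i=\lfloor\theta\gamma i^2\rfloor,\qquad s_i=n(2m_i+q_i),\qquad t_i=t_{i-1}+s_i.$$
>
> **Cycle $i$.** All steps have size $\bar\eta_i=1/(\mu t_i)$.
>
> 1. Clients $1,2,\dots,n$ in turn fetch the model, take $m_i$ SGD steps, and return it.
> 2. Clients $n,n-1,\dots,1$ do the same.
> 3. All clients fetch the model and take $q_i$ steps simultaneously. The server adds their updates.

**Theorem 3.** *Let $1\le N\le D/(6n^2)$. Algorithm 1 is a $(D,(2n+1)N)$-schedule, and its number of steps satisfies*
$$K\ge(1+(n-1)\theta)D-3n^2N.$$
*Let $B=N^{-1-\alpha}+\theta^2/N$. For every problem in $\mathcal P_\alpha$,*
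$$\big(\mathbb E\|w_{\rm out}-w_*\|^2\big)^{1/2}\le\frac{\sigma}{\mu\sqrt K}\Big(1+\frac C{\sqrt N}+C\sqrt{\frac ND}\Big)+CB.\tag{3}$$
*If also $N\le\sqrt D$, then*
$$\mathbb E\|w_{\rm out}-w_*\|^2\le\frac{\sigma^2}{\mu^2K}\big(1+CN^{-\alpha/2}\big)+CB^2.\tag{4}$$

The second sweep cancels the first-order drift of the first, as in Strang splitting [4].

**Parameter selection.** For the fewest rounds, take $\theta=0$ and $N\asymp D^{1/(2+2\alpha)}$. For full speedup, take $\theta=1$ and $\sqrt D\ll N\ll D$. In between, overlap lowers the normalized variance by order $\theta$ and adds a normalized squared bias of order at most $\theta^4D/T^2$. This leads to $\theta\asymp x$.

## 4 Lower bound for every schedule

**Theorem 4.** *There is a problem in $\mathcal P_\alpha$, of dimension at most $n+2$, on which every $(D,T)$-schedule, for all $D,T\ge1$, satisfies*
$$\frac{\mu^2D}{\sigma^2}\,\mathbb E\|w_{\rm out}-w_*\|^2\ge1+\frac yC-Cx.\tag{5}$$
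*If the schedule has at most $kD$ steps, where $1\le k\le n$, the left side is also at least $1/k-CD^{-1/2}$. For $\alpha=1$ the problem can be taken to be quadratic.*

The problem is fixed in advance. The bound therefore holds for schedules tuned to it, and for random schedules that are independent of the samples.

A schedule with $K$ steps can be laid out in $K$ slots without changing its output. Hence error $O(1/K)$ requires $T=\Omega(K^{1/(2+2\alpha)})$, which Algorithm 1 attains.

In the hard problem each client damps one coordinate and pushes the others at a constant rate. We write the sum of the expected coordinates as a sum of nonnegative terms, minus a discretization error. Concurrent steps contribute one group of terms and long rounds another. A schedule can exploit the discretization error only through large steps, which increase the variance.

## 5 Conclusion

For recursion (1), the optimal rate and a parallel speedup have different communication costs. With Lipschitz Hessians the first costs $D^{1/4}$ rounds and the second $D^{1/2}$.

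The lower bound concerns the final model of schedules as in Definition 1. It does not apply to methods that freeze the model during a round, use control variates, or extrapolate between runs. We have not determined how the constants depend on $n$ and $L/\mu$, or whether step sizes above $1/L$ can help.

# Appendix

## A Related work

**Parallel local SGD.** Roughly $\sqrt K$ rounds are known to suffice for a linear speedup on strongly convex problems [5, 6]. Increasing round lengths are studied in [1, 2, 7], and asymptotic efficiency in [8]. The upper bound in the third case of Theorem 1 is the counterpart of these results for recursion (1).

The lower bounds for local SGD in [9–12] concern synchronous rounds in which clients take equally many steps of a common size. They track problem parameters that we hold fixed, but they do not cover staggered or partly overlapping clients. Each quadratic coordinate of our hard problem follows the example of [9], which pairs a quadratic client with a linear one. The new ingredient is the inequality obtained by summing over all choices of the quadratic client.

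**Sequential FL.** Li and Lyu [13] prove matching bounds with heterogeneity term $T^{-2}$, for random client orders, constant step sizes and smooth objectives. For $\alpha=0$, Theorem 4 extends this exponent to all orders, round lengths and admissible step sizes. For $\alpha>0$, Theorem 3 improves it to $T^{-2-2\alpha}$.

**Splitting methods.** Symmetric sweeps are due to Strang [4]. They were used for SGD on quadratics in [14]. Shaw and Whalley [15] develop the connection with splitting and obtain a fourth-order mean squared bias beyond quadratics by adding momentum. Algorithm 1 needs no momentum, because many small local steps already approximate the flow of each client.

Splitting methods with positive coefficients have order at most two [16, 17], and our $T^{-4}$ bound is an analogue of this barrier. It requires a different argument, since it concerns only the final distance to the minimizer, on one fixed problem, with irregular and concurrent steps.

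**Other recursions.** Mini-batch SGD with geometrically growing batches needs only logarithmically many rounds [18], and control variates correct client drift [9]. Both lie outside Definition 1.

## B Proof of Theorem 3

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $h_i=\bar\eta_is_i$.

### B.1 Sample sizes and step sizes

Cycle $i$ uses $2n+1$ rounds and $2nm_i+q_i\le\gamma i^2+2n$ slots, so the algorithm fits in $D$ slots. Moreover,
$$\max\{2n,\ (1+(n-1)\theta)\gamma i^2-n\}\le s_i\le n\gamma i^2+2n.$$
Summing gives the stated bound on $K$. In particular $D/2\le K\le nD$ and $\gamma\asymp K/N^3$.

We also get $\frac12(\gamma i^2+1)\le s_i\le2n(\gamma i^2+1)$. Therefore $s_i/t_i\le12n/i$ and $s_i/t_i\le2ni^2(\mu/(14nL))^3$. Multiplying the square of the first bound by the second gives $s_i/t_i\le\mu/(2L)$. We record:
$$h_i\le\frac1{2L},\quad h_i\asymp\frac1i,\quad t_{i-1}\asymp t_i\asymp\gamma i^3+i,\quad 1-\mu h_i=\frac{t_{i-1}}{t_i},\quad\frac{q_i}{s_i}\le2\theta.\tag{6}$$

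### B.2 One cycle

Drop the index $i$ and write $\eta=\bar\eta_i$. Let $w$ and $w^+$ be the models before and after the cycle, and let $e=\|w-w_*\|_{L^2}$. Since $h\le1/L$, the map $G(v)=v-h\nabla F(v)$ is $(1-\mu h)$-Lipschitz. It fixes $w_*$.

**Lemma 1.** *We can write $w^+=G(w)-Z-\Delta(w)-\rho$, where $\mathbb E[Z\mid w]=0$ and*
$$\|Z\|_{L^2}\le\eta\sqrt s\,\big(\sigma+C(e+h)\big),\qquad\|\rho\|_{L^2}\le Ch^2(e+s^{-1/2}).$$
*The map $\Delta$ is deterministic and $Ch^{1+\alpha}$-Lipschitz, and*
$$\sup_v\|\Delta(v)\|\le Ch\,(h^{1+\alpha}+\theta^2h+h/s).$$

**Proof.** Write $k\prec j$ if $k$ belongs to this cycle and to $\mathcal U_j$. The displacements of a noiseless cycle started at $w_*$ are
$$u_j=-\eta\sum_{k\prec j}\nabla F_{c(k)}(w_*+u_k).$$
They satisfy $\max\|u_j\|\le h(\zeta+L\max\|u_j\|)$, so $\|u_j\|\le2h\zeta$.

The errors $\varepsilon_j=\nabla f(\hat w_j;\xi_j)-\nabla F_{c(j)}(\hat w_j)$ are martingale differences in time order. By (A1) and (A2), $\|\varepsilon_j\|_{L^2}\le\sigma+L\|\hat w_j-w_*\|_{L^2}$. Put $v_j=\hat w_j-w-u_j$ and $\bar v=\max_j\|v_j\|_{L^2}$. Then
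$$v_j=-\eta\sum_{k\prec j}\big[\nabla F_{c(k)}(w+u_k+v_k)-\nabla F_{c(k)}(w_*+u_k)+\varepsilon_k\big],$$
which gives
$$\bar v\le hL(e+\bar v)+hs^{-1/2}\big(\sigma+L(e+2h\zeta+\bar v)\big).$$
As $hL\le1/2$ and $s\ge4$, we obtain $\bar v\le Ch(e+s^{-1/2})$. Define
$$Z=\eta\sum_j\varepsilon_j,\qquad\rho=\eta\sum_j\big[\nabla F_{c(j)}(\hat w_j)-\nabla F_{c(j)}(w+u_j)\big],$$
$$\Delta(v)=\eta\sum_j\big[\nabla F_{c(j)}(v+u_j)-\nabla F_{c(j)}(v)\big].$$
The decomposition holds because each client owns $s/n$ steps. The bounds on $Z$ and $\rho$ follow from the bound on $\bar v$. For $\alpha=0$, both claims about $\Delta$ follow from $L$-smoothness.

Let $\alpha>0$. The Jacobian of $\Delta$ has norm at most $hH(2h\zeta)^\alpha$, which proves the Lipschitz bound. Put $b_c=\nabla F_c(w_*)$ and $u_j^0=-\eta\sum_{k\prec j}b_{c(k)}$. Then $\|u_j-u_j^0\|\le Ch^2$, and Taylor's formula gives, uniformly in $v$,
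$$\Delta(v)=\sum_c\nabla^2F_c(v)\,\eta\sum_{j:\,c(j)=c}u_j^0+O(h^{2+\alpha}).$$

Recall that $\sum_cb_c=0$. At local step $l=0,1,\dots$ of client $c$, the vector $-u_j^0/\eta$ equals
$$m\sum_{c'<c}b_{c'}+lb_c,\qquad m\sum_{c'>c}b_{c'}+lb_c,\qquad lb_c$$
in the three phases, respectively. Summing over the steps of $c$ gives
$$\eta\sum_{j:\,c(j)=c}u_j^0=\eta^2\Big(m^2-m(m-1)-\binom q2\Big)b_c=\eta^2\Big(m-\binom q2\Big)b_c.$$
Finally, $\eta^2m\le h^2/s$, and $\eta^2q^2\le4\theta^2h^2$ by (6). ∎

### B.3 Summing over cycles

We use an elementary fact. If nonnegative sequences satisfy $X_i\le(1+\delta_i)\sqrt{X_{i-1}^2+\nu_i}+r_i$, then
$$X_k\le\prod_{i\le k}(1+\delta_i)\cdot\Big(X_0+\Big(\sum_{i\le k}\nu_i\Big)^{1/2}+\sum_{i\le k}r_i\Big).\tag{7}$$
This follows by induction from $\sqrt{(A+\sqrt V)^2+\nu}\le A+\sqrt{V+\nu}$.

Let $e_i$ be the $L^2$ error after cycle $i$, and put
$$\beta_i=i^{-1-\alpha}+\theta^2/i,\qquad\psi_i=t_i^{-1/2}+\beta_i,\qquad\psi=K^{-1/2}+B.$$
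The term $Z$ is orthogonal to every square-integrable function of $w$. Also $h_is_i^{-1/2}\le C(it_i)^{-1/2}$. Lemma 1 and (6) therefore give
$$t_ie_i\le\sqrt{(t_{i-1}e_{i-1})^2+\nu_i}+Cs_i\big(e_{i-1}/i+(it_i)^{-1/2}+\beta_i\big),\tag{8}$$
where $\nu_i=\mu^{-2}s_i\big(\sigma+C(e_{i-1}+1/i)\big)^2$.

**A first bound.** With $X_i=t_ie_i$, we have $s_ie_{i-1}/i\le CX_{i-1}/i^2$ and $\nu_i\le Cs_i+CX_{i-1}^2/i^2$. Thus (7) applies with $\delta_i=C/i^2$, with $Cs_i$ in place of $\nu_i$, and with $r_i=Cs_i\psi_i$.

Now $\sum_{i\le k}s_it_i^{-1/2}\le2\sqrt{t_k}$. Since $i^2\beta_i$ is nondecreasing and at least $1$,
$$t_0+\sum_{i\le k}s_i\beta_i\le C(\gamma k^3\beta_k+\sqrt k).\tag{9}$$
It follows that $e_k\le C\psi_k$. Hence
$$e_{i-1}\le C\psi_i\le Ci^{-1/2}\qquad(1\le i\le N).\tag{10}$$

**Two sums.** We have $s_i/K\le C(i^2/N^3+1/K)$ and $\psi_i\le C(N/i)^2\psi$. Use this bound on $\psi_i$ with the term $i^2/N^3$, and use $\psi_i\le Ci^{-1/2}$ with the term $1/K$. For $a\in[0,1]$ this gives
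$$\frac1K\sum_{i\le N}s_ii^{-a/2}\psi_i\le C\Big(N^{-a/2}\psi+\frac{\sqrt N}K\Big).\tag{11}$$
By (10), we also have
$$\sum_{i\le N}\nu_i\le\frac{\sigma^2K}{\mu^2}+C\sum_{i\le N}s_ii^{-1/2}\le\frac{\sigma^2K}{\mu^2}(1+CN^{-1/2}).\tag{12}$$

**Proof of (3).** By (10), the last term of (8) is at most $Cs_i(i^{-1/2}\psi_i+\beta_i)$. Apply (7) with $\delta_i=0$ and divide by $t_N\ge K$. Then (9), (12) and (11) with $a=1$ give (3).

**Proof of (4).** Let $N\le\sqrt D$, so that $\sqrt N/K\le CN^{-1/2}K^{-1/2}$. For the model $w$ after cycle $i$, let $V_i=\|w-\mathbb Ew\|_{L^2}$ and $M_i=\|\mathbb Ew-w_*\|$.

We have $2V_i^2=\mathbb E\|w-w'\|^2$ for an independent copy $w'$. So a Lipschitz map multiplies this standard deviation by at most its Lipschitz constant. Lemma 1 and (10) yield
$$t_iV_i\le\sqrt{(t_{i-1}V_{i-1})^2+\nu_i}+Cs_ii^{-\alpha/2}\psi_i,\qquad V_0=0.$$
By (7), (11) and (12),
$$V_N\le\frac{\sigma}{\mu\sqrt K}+CN^{-\alpha/2}\psi.$$

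For the model $w$ before cycle $i$, Taylor's formula at $\mathbb Ew$ (or smoothness, if $\alpha=0$) gives
$$\|\mathbb E\nabla F(w)-\nabla F(\mathbb Ew)\|\le Ce_{i-1}^{1+\alpha}\le Ci^{-\alpha/2}\psi_i.$$
Taking expectations in Lemma 1, we get $t_iM_i\le t_{i-1}M_{i-1}+Cs_i(i^{-\alpha/2}\psi_i+\beta_i)$. By (9) and (11),
$$M_N\le C(N^{-\alpha/2}\psi+B).$$
Since $e_N^2=V_N^2+M_N^2$ and $K^{-1}\le\psi^2\le2/K+2B^2$, inequality (4) follows. ∎

## C Proof of Theorem 4

### C.1 The hard problem

Let $\lambda=n\mu$. The coordinates are $w^1,\dots,w^n,z^0,z^1$, and all start at a small constant $g\in(0,1]$. Client $c$ draws a uniform sign $\xi$. In the first $n$ coordinates its loss is
$$\lambda\Big[\tfrac12(w^c)^2+g\Big(nw^c-\sum_{c'}w^{c'}\Big)\Big]+\sigma\xi w^c.$$
Each client $c\ne1$ has the additional loss $-\lambda g(z^0+z^1)$. Client 1 has the additional loss
$$\lambda\Big[(z^0)^2+(z^1)^2+g(n-1)(z^0+z^1)+\int_0^{z^1}\varphi(u)\,du\Big],$$
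where
$$\varphi(z)=\min\Big\{1,\frac H{2\lambda}\Big\}\int_0^{|z|}\min\{u,1\}^\alpha\,du.$$

The function $\varphi$ is nonnegative and $1$-Lipschitz, with $\varphi(0)=0$. For $\alpha>0$, the function $\lambda\varphi'$ is $\alpha$-Hölder with constant $H$. All losses are convex and $3\lambda$-smooth, and $F$ is $\mu$-strongly convex with $w_*=0$. For small enough $g$ the problem lies in $\mathcal P_\alpha$. When $\alpha=1$ we omit $z^0$ and $z^1$, so the problem is quadratic.

### C.2 Weights of the steps

Fix a schedule, and write $j\in c$ if client $c$ owns step $j$. For $j\in c$ define
$$a_j=\lambda\eta_j\le\tfrac13,\qquad P_j=\prod_{k\in c,\ k\text{ after }j}(1-a_k),\qquad p_j=a_jP_j.$$
Let $\pi_c=\prod_{j\in c}(1-a_j)$ and $\Pi=\sum_c\pi_c$. The intervals $I_j=(P_j-p_j,P_j]$, $j\in c$, partition $(\pi_c,1]$. Let $W_{c,r}$ be the sum of $p_j$ over the steps of $c$ in round $r$.

A step $k\notin c$ adds $ga_k$ to coordinate $w^c$, wherever its gradient is evaluated. Let $A_j$ be the sum of $a_k$ over all steps $k\notin c$ with $k\notin\mathcal U_j$, including future ones.

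Add all updates of the other clients to the initial value of $w^c$, and then apply the updates of $c$ in order. If the running value before step $j$ is $X$, then $\hat w_j^c=X-gA_j$. The new running value is
$$(1-a_j)X+a_j\big(gA_j-g(n-1)-\sigma\xi_j/\lambda\big).$$
Hence
$$w_{\rm out}^c=g\pi_c\Big(1+\sum_{k\notin c}a_k\Big)+\sum_{j\in c}p_j\big(gA_j-g(n-1)-\sigma\xi_j/\lambda\big).$$
The coordinates $z^0,z^1$ are deterministic, so
$$\mathbb E\|w_{\rm out}\|^2=\frac{\sigma^2}{n^2\mu^2}\sum_jp_j^2+\|\mathbb Ew_{\rm out}\|^2.\tag{13}$$
Summing the expected coordinates and grouping by pairs of clients gives
$$\frac1g\sum_c\mathbb Ew_{\rm out}^c=\Pi+\sum_{c<c'}J_{cc'},\tag{14}$$
where
$$J_{cc'}=\pi_c\sum_{k\in c'}a_k+\pi_{c'}\sum_{j\in c}a_j+\sum_{j\in c,\,k\in c'}\big(p_ja_k\mathbf 1_{k\notin\mathcal U_j}+p_ka_j\mathbf 1_{j\notin\mathcal U_k}\big)-\sum_{j\in c\cup c'}p_j.$$

### C.3 Bias from overlap and from long rounds

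**Lemma 2.** *For $c<c'$,*
$$J_{cc'}\ge\sum_rW_{c,r}W_{c',r}+\frac1{96}\sum_rW_{c,r}^3-2\sum_{j\in c\cup c'}a_jp_j.$$

**Proof.** List the steps of the two clients round by round. Within a round, put those of $c$ first, and keep each client's steps in time order. Let $J^0$ be the value of the expression for $J_{cc'}$ when every step sees exactly its predecessors in the list.

In the actual schedule a step sees none of its successors in the list. In addition, a step $k\in c'$ sees no step $j\in c$ of the same round. Each such pair adds $p_ka_j\ge p_kp_j$. Therefore
$$J_{cc'}\ge J^0+\sum_rW_{c,r}W_{c',r}.$$

Let $P_j'$ be the product of $1-a_k$ over the steps of the *other* client that follow $j$ in the list. For $k\in c'$, telescoping gives $\pi_c+\sum_{j\in c\text{ before }k}p_j=P_k'$. The same holds with the clients exchanged. Thus
$$J^0=\sum_{j\in c\cup c'}a_j(P_j'-P_j).$$

Consider the symmetric potential $\phi(P,P')=2(\sqrt P-\sqrt{P'})^2$ and the increments
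$$\phi_j=\phi\big((1-a_j)P_j,P_j'\big)-\phi(P_j,P_j').$$
When the list is read backwards, these telescope to $\sum_j\phi_j=\phi(\pi_c,\pi_{c'})-\phi(1,1)\ge0$.

Fix $j$, drop the index on $a,P,P'$, and put $d=\sqrt{P'}-\sqrt P$. For $a\le1/3$ we have $1-\sqrt{1-a}\le a/2+a^2/4$, so
$$\phi_j\le-2aP+(2a+a^2)\sqrt{PP'}=a(P'-P)-ad^2+a^2\sqrt{PP'}.$$
Moreover,
$$a^2\sqrt{PP'}=a^2P+a^2\sqrt P\,d\le a^2P+\tfrac12a^3P+\tfrac12ad^2\le\tfrac76a^2P+\tfrac12ad^2.$$
Sum over $j$, and use $d^2\ge(P-P')^2/4$ and $a_j\ge p_j$. This gives
$$J^0\ge\frac18\sum_{j\in c}p_j(P_j-P_j')^2-\frac76\sum_{j\in c\cup c'}a_jp_j.$$

On the steps of $c$ in round $r$, the number $P_j'$ is a constant $b\in[0,1]$. The intervals $I_j$ of these steps form one interval $I$ of length $W_{c,r}$. Since $u\mapsto(u-b)^2$ is $2$-Lipschitz on $[0,1]$, summing over these steps gives
$$\sum p_j(P_j-b)^2\ge\int_I(u-b)^2\,du-\sum p_j^2\ge\frac{W_{c,r}^3}{12}-\sum a_jp_j.$$
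Summing over rounds proves the lemma. ∎

Call a step *heavy* if $p_j>2n/D$. Let $V_{\rm h}$ be the sum of $p_j^2$ over heavy steps, and put
$$Y=\|\mathbb Ew_{\rm out}\|^2+V_{\rm h}+D^{-4/3}.$$
In each round $r$, choose a *leader*, a client with the largest $W_{c,r}$. Let $\omega_r$ be the sum of $W_{c,r}$ over the other clients, and let $\omega=\sum_r\omega_r$. The number $\omega$ measures overlap.

**Lemma 3.** $\ \Pi+\omega^2/T+T^{-2}\le C\sqrt Y$.

**Proof.** We first show that $\sum_ja_jp_j\le C\sqrt Y$.

A step that is not heavy has $a_j\le a_j^{2/3}\le(2n/(DP_j))^{2/3}$. For each client, $\sum_{j\in c}p_jP_j^{-2/3}\le\int_0^1u^{-2/3}du=3$. These steps therefore contribute at most $CD^{-2/3}$.

Heavy steps with $P_j\le\sqrt{V_{\rm h}}$ contribute at most $n\sqrt{V_{\rm h}}$, because for each client their intervals are disjoint subsets of $(0,\sqrt{V_{\rm h}}]$. The remaining heavy steps have $a_jp_j=p_j^2/P_j\le p_j^2/\sqrt{V_{\rm h}}$, and contribute at most $\sqrt{V_{\rm h}}$. This proves the claim.

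Now (14) and Lemma 2 give
$$\Pi+\sum_r\sum_{c<c'}W_{c,r}W_{c',r}+\frac1{96}\sum_rW_{1,r}^3\le C\sqrt Y.$$
The pairs containing the leader of round $r$ contribute at least $\omega_r^2/n$, and $\sum_r\omega_r^2\ge\omega^2/T$. Also $\sum_rW_{1,r}^3\ge(1-\pi_1)^3/T^2$. This is at least $1/(8T^2)$ unless $\pi_1>1/2$, in which case $\Pi>1/(2T^2)$. ∎

### C.4 Bias from a rough Hessian

**Lemma 4.** $\ T^{-1-\alpha}\le C\sqrt Y$.

**Proof.** For $\alpha=1$ this is part of Lemma 3. Let $\alpha<1$, and consider only the steps of client 1. Put
$$\tilde p_j=2a_j\prod_{k\text{ after }j}(1-2a_k).$$
Then $0\le\tilde p_j\le2p_j$ and $\sum_j\tilde p_j\ge1-\pi_1$.

The other clients change $z^0$ and $z^1$ by equal amounts. Step $j$ of client 1 multiplies the difference $z^0-z^1$ by $1-2a_j$ and adds $a_j\varphi(\hat z_j^1)$. Therefore
$$\frac12\sum_j\tilde p_j\varphi(\hat z_j^1)=z_{\rm out}^0-z_{\rm out}^1\le\sqrt{2Y}.\tag{15}$$

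Within a round, $\hat z_j^1$ evolves by $z\mapsto z-a_j\chi(z)$, where $\chi(z)=2z+g(n-1)+\varphi(z)$. The function $\chi$ is increasing and $3$-Lipschitz, and $a_j\le1/3$. So the iterates do not cross its zero, and they are monotone within the round.

Put $\delta=g/(32T)$, and call step $j$ *central* if $|\hat z_j^1|\le\delta$. The central steps of a round are consecutive, and each decreases $z$ by at least $a_jg/2$. Apart from the last one, they have $\sum a_j\le4\delta/g$. Over all rounds, these steps have total $\tilde p$-weight at most $8\delta T/g=1/4$.

There are at most $T$ last central steps. By Cauchy–Schwarz on the heavy ones, their total $\tilde p$-weight is at most $4nT/D+2\sqrt{TV_{\rm h}}$. By Lemma 3, the steps that are not central have weight at least
$$\frac34-\pi_1-\frac{4nT}D-2\sqrt{TV_{\rm h}}\ \ge\ \frac34-CT\sqrt Y.$$
If the right side is below $1/2$, then $T^{-1}\le4C\sqrt Y$ and we are done. Otherwise (15) gives $\sqrt{2Y}\ge\varphi(\delta)/4\ge T^{-1-\alpha}/C$. ∎

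### C.5 Combining bias and variance

Let $\bar p=n/D$. The steps taken by the leaders of their rounds occupy distinct slots, so there are at most $D$ of them. Their total weight is $n-\Pi-\omega$. For these steps write
$$p_j^2=2\bar p\,p_j-\bar p^{\,2}+(p_j-\bar p)^2,$$
and note that $(p_j-\bar p)^2\ge p_j^2/4$ if $j$ is heavy. Adding $p_j^2$ for all other steps, we get
$$\sum_jp_j^2\ge\frac{n^2}D-\frac{2n}D(\Pi+\omega)+\frac{V_{\rm h}}4.$$
Put $Q=DY$. By (13),
$$\frac{\mu^2D}{\sigma^2}\,\mathbb E\|w_{\rm out}\|^2\ge1+\frac QC-C\big(\Pi+\omega+D^{-1/3}\big).$$
Lemma 3 gives $\Pi\le C\sqrt{Q/D}$ and $\omega\le Cx^{3/4}Q^{1/4}$. By Young's inequality and $D^{-1/3}\le x$, the right side is at least $1+Q/C-Cx$, with a new constant. Lemma 4 gives $y\le CQ$. This proves (5).

Suppose now that there are at most $kD$ steps. By (13) and Cauchy–Schwarz, the left side of (5) is at least $(1-\Pi/n)^2/k$. We may assume that it is at most $1$. Then $Y\le C/D$ by (13), and $\Pi\le CD^{-1/2}$ by Lemma 3. This gives the bound $1/k-CD^{-1/2}$. ∎

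## D Proofs of Theorems 1 and 2

**Proof of Theorem 2.** The lower bound on $1/S$ is (5). For the upper bound, first let $T<3n$. The empty schedule gives $1/S\le CD\le Cy$, which suffices because $x\le1$.

For $3n\le T\le\sqrt D$, run Algorithm 1 with $N=\lfloor T/(2n+1)\rfloor$. This satisfies the hypotheses of (4). We have $D/K\le1-\theta/2+CN/D$ and $N/D\le1/T$, so
$$\frac1S\le1-\frac\theta2+C\Big(T^{-\alpha/2}+y+\frac{\theta^4}{x^3}\Big).$$
Take $\theta=\epsilon x$, with a constant $\epsilon\in(0,1]$ such that $C\epsilon^3\le1/8$. By (2), $T^{-\alpha/2}=x^{3/4}y^{1/4}$. Young's inequality gives $CT^{-\alpha/2}\le\epsilon x/8+C'y$ for a constant $C'$. Hence
$$1/S\le1-\epsilon x/4+(C+C')y.$$

The two bounds show that $S<1$ when $x/y$ is below a small constant, and $S>1$ when it is above a large one. Since $x/y=(T^{4+3\alpha}/D^2)^{2/3}$, the change occurs at $T\asymp D^{2/(4+3\alpha)}$. For $\alpha>0$ and large $D$, this lies in the range $T\le\sqrt D$. ∎

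**Proof of Theorem 1.** In the first case $y\to\infty$ and $x\to0$. In the second, $x\to0$ and $y\to0$. Both limits follow from Theorem 2.

In the third case take $\theta=1$ and $N=\lfloor\min\{T/(2n+1),D^{3/4}\}\rfloor$. Then $K/(nD)\to1$ and $B\sqrt K\to0$, so (3) gives $\liminf S\ge n$. Theorem 4 with $k=n$ gives $\limsup S\le n$. ∎

**The single machine.** With $\theta=0$ and $N=\lfloor D^{3/4}\rfloor$, Algorithm 1 takes at most one step per slot. By (3), its error is at most $(1+o(1))\sigma^2/(\mu^2D)$. Theorem 4 with $k=1$ gives the matching lower bound. This justifies the normalization in Section 2.1.
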